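\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\ibf}{\mathbf{i}}
\newcommand{\jbf}{\mathbf{j}}
\newcommand{\In}{\mathcal{I}_n}
\newcommand{\hn}{\widehat{n}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\law}{\stackrel{\mathcal{L}}{\to}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1.}}
\newcommand{\fin}{\hfill$\square$\medskip}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\title{Conditional quantile estimation and prediction\\ for spatial processes without mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

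\begin{document}
\maketitle

\begin{abstract}
The kernel estimator of a conditional quantile is known to be asymptotically normal for stationary, strongly mixing random fields. We prove this without stationarity, ergodicity or mixing, under a projective condition on the residuals. With one more logarithmic factor in the condition, the quantile process converges to a Brownian bridge. Two counterexamples show that both conditions are sharp. We apply the results to the quantile predictor of a Markov random field, which may have long memory or a phase transition.
\end{abstract}

\section{Introduction}
Consider a covariate $X\in\mathbb{R}^d$ and a real response $Y$. Write $F(\cdot|x)$ for the distribution function of $Y$ given $X=x$, $f(\cdot|x)$ for its density, and $\mu_p(x)=\inf\{y:F(y|x)\geq p\}$ for its quantile of order $p\in\,]0,1[$. Dabo-Niang and Thiam \cite{DT} estimate $\mu_p(x)$ by a kernel method from observations indexed by a rectangle of $\mathbb{Z}^N$. Their Theorem 3 gives asymptotic normality at one level $p$, for a stationary field whose mixing coefficients decay at a high polynomial rate. Their main application is the prediction of a Markov field from neighbouring values.

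The other normality results that we know for nonparametric quantiles of lattice fields also assume stationarity and mixing; see Hallin et al. \cite{HLY} and Ould Abdi et al. \cite{OA}. For densities, El Machkouri \cite{EM} reached the minimal bandwidth conditions under $\sum_r r^{2N-1}\alpha_{1,\infty}(r)<\infty$. El Machkouri et al. \cite{EFR} treat mean regression for mixing fields and for weakly dependent functions of independent variables. Robinson \cite{Rob} avoids mixing in mean regression by taking a linear process for the errors and by bounding the dependence of the covariates through their joint densities. For time series, martingale arguments give results on quantiles under ergodicity (Chaouch and Khardani \cite{CK}). For independent data, functional limit theorems go back to Stute \cite{Stute}.

Mixing is a real restriction in spatial prediction. The Gaussian free field is Markov and its correlations are not summable, and a Gibbs field at low temperature need not be ergodic. We therefore replace stationarity and mixing by a condition on one coefficient $\Delta_n$, which measures how well a residual can be predicted from distant observations. Let $k$ be the expected number of covariates in the kernel window. We obtain the following results.
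\begin{itemize}
\item The self-normalized estimator is asymptotically normal if $\Delta_n\to0$. It converges to a Brownian bridge, as a process in $p$, if $\Delta_n\log k\to0$. In neither condition can the limit $0$ be replaced by a small positive bound.
\item The theorem of \cite{DT} follows in functional form, with a much smaller mixing exponent and with the optimal bandwidth allowed. Its statement needs an extra condition on neighbouring covariates, and we give a version that is valid without that condition.
\item For Markov fields $\Delta_n=0$. The quantile predictor is asymptotically normal under regularity conditions on the one-site conditional density, whatever the dependence at long range.
\end{itemize}
All results concern one point $x$; we do not study uniformity in $x$.

Several of our tools come from earlier work. Jensen and K\"unsch \cite{JK} and Comets and Jan\v{z}ura \cite{CJ} showed that exact conditional centring can replace mixing in the central limit theorem for parametric scores. Like them we use Stein's method, in the spirit of Bolthausen \cite{Bol}, and the random normalization follows \cite{CJ}. The coefficient $\Delta_n$ is a localized form of the projective criterion of Dedecker \cite{Ded}, and the telescoping in Lemma \ref{l1} is his. The use of random signs in that lemma is borrowed from Rio's treatment of empirical processes \cite{Rio}. The step that gives the functional result is a maximal inequality, Lemma \ref{l3}, whose bound does not depend on the number of intervals.

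Section 2 defines the estimator. Section 3 contains the hypotheses, the limit theorems and the application to prediction. Section 4 presents the counterexamples. All proofs are in Section 5.

\section{The kernel estimator of the conditional quantile}
Let $\In\subset\mathbb{Z}^N$ be finite sets of any shape, with cardinality $\hn\to\infty$, and let $|\ibf|$ be the maximum norm. Sums over sites run over $\In$ unless otherwise stated. We observe $Z_\ibf=(X_\ibf,Y_\ibf)$, $\ibf\in\In$. The joint law may depend on $n$, and the $X_\ibf$ need not be identically distributed. The distribution function of $Y_\ibf$ given $X_\ibf=u$ is $F(\cdot|u)$, for all $\ibf$ and $n$.

Fix $x\in\mathbb{R}^d$, a kernel $K$ on $\mathbb{R}^d$, a kernel $w$ on $\mathbb{R}$ and bandwidths $h=h_n>0$. Put $K_\ibf=K((x-X_\ibf)/h)$ and $G(t)=\int_{-\infty}^tw$. The estimator of \cite{DT} is
\[
F_n(y|x)=\frac{\sum_\ibf K_\ibf\,G((y-Y_\ibf)/h)}{\sum_\ibf K_\ibf},\qquad
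\mu_{p,n}(x)=\inf\{y:F_n(y|x)\geq p\}.
\]
To separate the bias from the fluctuations, let $F_h(y|u)=\int F(y-ht|u)w(t)dt$ and
\[
\bar F_n(y|x)=\frac{\sum_\ibf K_\ibf F_h(y|X_\ibf)}{\sum_\ibf K_\ibf},\qquad
\bar\mu_{p,n}(x)=\inf\{y:\bar F_n(y|x)\geq p\}.
\]
We often write $\mu_p$, $\mu_{p,n}$ and $\bar\mu_{p,n}$ without the argument $x$. The self-normalized quantile process is
\[
U_n(p)=\frac{f(\mu_p|x)}{s_n}\,(\mu_{p,n}-\bar\mu_{p,n}),\qquad
s_n=\frac{(\sum_\ibf K_\ibf^2)^{1/2}}{\sum_\ibf K_\ibf}.
\]
These quantities are defined arbitrarily on the event $\{\sum_\ibf K_\ibf=0\}$, whose probability will tend to $0$.

\section{Main results}
Fix a closed ball $\mathcal{B}$, centred at $0$, that contains the support of $K$. Set
\[
J(u)=\ind\{(u-x)/h\in\mathcal{B}\},\qquad J_\ibf=J(X_\ibf),\qquad k=k_n=\sum_\ibf\E J_\ibf .
\]
Let $\Psi$ be the class of \emph{local residuals}, that is, of measurable functions $\psi$ on $\mathbb{R}^d\times\mathbb{R}$ such that
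\[
|\psi(u,z)|\leq J(u)\quad\mbox{and}\quad\int\psi(u,z)F(dz|u)=0\quad\mbox{for all }u.
\]
With $\cF_{\ibf,r}=\sigma(Z_\jbf:\jbf\in\In,\ |\jbf-\ibf|\geq r)$, define
\[
\theta_\ibf(r)=\sup_{\psi\in\Psi}\E\big|\E(\psi(Z_\ibf)|\cF_{\ibf,r})\big|,\qquad
\gamma_{\ibf\jbf}=\sup_{\psi\in\Psi}\E\Big[J_\jbf\,\big|\E(\psi(Z_\ibf)|\cF_{\ibf,|\ibf-\jbf|})\big|\Big].
\]
Fix an integer $D\geq0$. Our dependence coefficient is the minimum, over integers $r$,
\begin{equation}\label{delta}
\Delta_n=\min_{r>D}\Bigg\{\frac1{\sqrt k}\sum_\ibf\theta_\ibf(r)
+\Bigg(\frac1k\sum_{D<|\ibf-\jbf|<r}\gamma_{\ibf\jbf}\Bigg)^{1/2}\Bigg\}.
\end{equation}
The first term vanishes when $r$ exceeds the diameter of $\In$. We shall refer to the hypotheses below.
\begin{description}
\item[(H1)] $\cP\subset\,]0,1[$ and $\cT\subset\mathbb{R}$ are compact intervals, and $\mu_p$ is interior to $\cT$ for all $p\in\cP$. The functions $F(y|u)$ and $f(y|u)=\partial_yF(y|u)$ are continuous in $(u,y)$ near $\{x\}\times\cT$, and $f(\cdot|x)>0$ on $\cT$.
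\item[(H2)] $K$ and $w$ are bounded symmetric probability densities with compact support.
\item[(H3)] $h\to0$, $k\to\infty$ and $k/\sum_\ibf K_\ibf=O_P(1)$.
\item[(H4)] $\sum_{0<|\ibf-\jbf|\leq D}\E(J_\ibf J_\jbf)=o(k)$.
\item[(H5)] $\nabla_uF$, $\nabla_u^2F$ and $\partial_y^2F$ exist and are continuous near $\{x\}\times\cT$.
\item[(H6)] $kh^4=O(1)$ and $\sum_\ibf K_\ibf(X_\ibf-x)=O_P(\sqrt k)$.
\end{description}

\noindent\textbf{Comments on the hypotheses.} The class $\Psi$ contains no nonzero function of the covariate alone. If the responses are conditionally independent given the covariates, with laws $F(\cdot|X_\ibf)$, then $\Delta_n=0$ however the covariates depend on each other.

If the $X_\ibf$ have a common density, continuous and positive at $x$, then $k\to\infty$ is the minimal condition $\hn h^d\to\infty$. The last part of (H3) says that the window is not much emptier than expected. It does not require $\sum_\ibf K_\ibf/k$ to converge. Hypothesis (H4) is void when $D=0$. Hypotheses (H5) and (H6) serve only to expand the bias, and (H6) is automatic when $kh^2=O(1)$.

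\medskip
Let $\BB$ be a standard Brownian bridge, and let $\ell^\infty(\cP)$ be the space of bounded functions on $\cP$ with the uniform norm.

\begin{theo}\label{main}
Suppose that (H1)--(H4) are satisfied.
\begin{description}
\item[i)] If $\Delta_n\to0$ and $\bar\mu_{p,n}-\mu_p=O_P(k^{-1/2})$ for each $p\in\cP$, then the finite-dimensional distributions of $U_n$ converge to those of $\BB$.
\item[ii)] If $\Delta_n\log k\to0$, then $U_n\law\BB$ in $\ell^\infty(\cP)$.
\end{description}
\end{theo}

When neighbouring covariates cluster, (H4) fails and the variance changes. It can be estimated by
\[
\widehat V_n(p)=\sum_{|\ibf-\jbf|\leq D}K_\ibf K_\jbf\big(\ind\{Y_\ibf\leq\mu_{p,n}\}-p\big)\big(\ind\{Y_\jbf\leq\mu_{p,n}\}-p\big).
\]
A sequence $\zeta_n$ is said to be \emph{bounded away from zero in probability} if $\lim_{\epsilon\downarrow0}\limsup_n\PP(\zeta_n\leq\epsilon)=0$.

\begin{theo}\label{stud}
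Suppose that (H1)--(H3) hold, together with the condition of i) or of ii) in Theorem \ref{main}. If $p\in\cP$ and $\widehat V_n(p)/k$ is bounded away from zero in probability, then
\[
\frac{f(\mu_p|x)\sum_\ibf K_\ibf}{\widehat V_n(p)^{1/2}}\,(\mu_{p,n}-\bar\mu_{p,n})\law\mathcal{N}(0,1).
\]
\end{theo}

The bias is described by the following function, in which the derivatives are taken at $(y|x)$:
\[
b_n(y)=\frac{\sum_\ibf K_\ibf\left[(X_\ibf-x)^\top\nabla_uF+\frac12(X_\ibf-x)^\top\nabla_u^2F\,(X_\ibf-x)\right]}{\sum_\ibf K_\ibf}
+\frac{h^2}2\,\partial_y^2F\int t^2w(t)dt .
\]

\begin{prop}\label{bias}
Under (H1)--(H3), (H5) and (H6), uniformly in $p\in\cP$,
\[
f(\mu_p|x)(\bar\mu_{p,n}-\mu_p)=-b_n(\mu_p)+o_P(k^{-1/2})=O_P(k^{-1/2}).
\]
\end{prop}

We first apply these results to mixing fields. For two $\sigma$-fields, let
$\alpha(\mathcal{A},\mathcal{A}')=\sup|\PP(A\cap A')-\PP(A)\PP(A')|$, the supremum being over $A\in\mathcal{A}$ and $A'\in\mathcal{A}'$. Put $\Sigma=\int tt^\top K(t)dt$.

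\begin{cor}\label{mix}
Let $(Z_\ibf)$ be strictly stationary and satisfy (H1), (H2), (H4) and (H5). Suppose that $X_\ibf$ has a density $g$, positive and differentiable at $x$, and that the pairs $(X_\ibf,X_\jbf)$, $|\ibf-\jbf|>D$, have densities that are uniformly bounded near $(x,x)$. Suppose also that, for some $\kappa\geq0$ and all $n$, $\ibf$ and $r\geq1$,
\begin{equation}\label{mixing}
\alpha(\sigma(Z_\ibf),\cF_{\ibf,r})\leq C\,\hn^{\kappa}r^{-\beta},\qquad\mbox{where }\ \beta>N\Big(2+\kappa\,\frac{d+4}d\Big).
\end{equation}
If $\hn h^d\to\infty$ and $\hn h^{d+4}\to c\in[0,\infty[$, then in $\ell^\infty(\cP)$
\[
\sqrt{\hn h^d}\,(\mu_{p,n}-\mu_p)\law
\frac1{f(\mu_p|x)}\Bigg\{\Bigg(\frac{\int K^2}{g(x)}\Bigg)^{1/2}\BB(p)-\sqrt c\,B(x,\mu_p)\Bigg\},
\]
where
\[
B(x,y)=\frac12\,\mathrm{tr}\big(\Sigma\,\nabla_u^2F(y|x)\big)+\frac{\nabla g(x)^\top\Sigma\,\nabla_uF(y|x)}{g(x)}+\frac12\,\partial_y^2F(y|x)\int t^2w(t)dt.
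\]
If $c=0$, the bias term is absent and $g$ may be Lipschitz instead of differentiable.
\end{cor}

Let us compare this with Theorem 3 of \cite{DT}. The two mixing conditions of that paper give the first inequality in \eqref{mixing}, with $\kappa=0$ and $\kappa\geq1$ respectively. For the values of $\beta$ used there, its bandwidth condition (A7) is compatible with (A9) or (A10) only if the power of $h$ in the latter is at most $d+2$. This forces $\beta\geq N(22+6\kappa)$, whereas $\beta>N(2+5\kappa)$ always suffices in \eqref{mixing}. Condition (A7) also forces $c=0$, so the different bias term printed in \cite{DT} plays no role there.

Thus Corollary \ref{mix} contains that theorem, apart from (H4). This condition is missing from \cite{DT} when $D\geq1$, and it cannot be omitted. Indeed, take $N=1$ and $Z_i=Z'_{i+e_i}$, where the $Z'_i$ are i.i.d. and the $e_i$ are independent fair Bernoulli variables, independent of $(Z'_i)$. The sequence is $1$-dependent, but $Z_i=Z_{i+1}$ with probability $1/4$. By Theorem \ref{stud}, the asymptotic variance is then multiplied by $3/2$.

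For $\kappa=0$, the exponent $2N$ in \eqref{mixing} is the one found for densities in \cite{EM}. We show at the end of the proof of Corollary \ref{mix} that the condition of \cite{EM} also implies $\Delta_n\to0$. In the next result the covariates need not be mixing, and the mixing coefficients of the errors need not be summable.

\begin{cor}\label{exo}
Let $Y_\ibf=T(X_\ibf,\varepsilon_\ibf)$, where $T$ is measurable and $(\varepsilon_\ibf)$ is a field of identically distributed variables, independent of $(X_\ibf)$. Let $F(\cdot|u)$ be the law of $T(u,\varepsilon_\ibf)$. Suppose that $\E(J_\ibf J_\jbf)\leq C(k/\hn)^2$ for $\ibf\neq\jbf$, and that for some $0<\beta<N$,
\begin{equation}\label{err}
\alpha\big(\sigma(\varepsilon_\ibf),\sigma(\varepsilon_\jbf:|\jbf-\ibf|\geq r)\big)\leq Cr^{-\beta}\quad\mbox{for all }\ibf\mbox{ and }r\geq1.
\end{equation}
Then, with $D=0$, $\Delta_n=O\big(\sqrt k\,\hn^{-\beta/(N+\beta)}\big)$. In particular, if (H1)--(H3) hold, $k\asymp\hn^{4/(d+4)}$ and $\beta>2N/(d+2)$, then $U_n\law\BB$ in $\ell^\infty(\cP)$.
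\end{cor}

\subsection{Prediction}
Let $(\xi_\ibf)_{\ibf\in\mathbb{Z}^N}$ take its values in a closed interval $\cS$, which may be unbounded. Let $\cV\subset\mathbb{Z}^N\setminus\{0\}$ have $d$ elements, and set $X_\ibf=(\xi_{\ibf+\jbf})_{\jbf\in\cV}$ and $Y_\ibf=\xi_\ibf$. The predictor of \cite{DT} at a fixed site $\ibf_0$ is $\mu_{p,n}(X_{\ibf_0})$. We use one hypothesis on the field.
\begin{description}
\item[(M)] For every $\ibf$, the law of $\xi_\ibf$ given $(\xi_\jbf)_{\jbf\neq\ibf}$ has density $f(\cdot|X_\ibf)$. The function $f$ is positive, bounded and Lipschitz on $\cS^{d+1}$, and $F$ is of class $C^2$ in the interior of $\cS^{d+1}$. The laws of the $\xi_\ibf$ form a tight family.
\end{description}

\begin{theo}\label{markov}
Suppose that (M) and (H2) hold, $h\to0$ and $\hn h^d\to\infty$. Let $x$ be interior to $\cS^d$ and let $\cP\subset\,]0,1[$ be a compact interval.
\begin{description}
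\item[i)] $U_n\law\BB$ in $\ell^\infty(\cP)$.
\item[ii)] If $\hn h^{d+4}\to0$, then $s_n^{-1}f(\mu_p(x)|x)\big(\mu_{p,n}(x)-\mu_p(x)\big)\law\BB(p)$ in $\ell^\infty(\cP)$.
\item[iii)] Statement ii) remains true when $x$ is replaced everywhere by $X_{\ibf_0}$.
\end{description}
\end{theo}

Hypothesis (M) holds for the Gaussian free field in dimension $N\geq3$, whose correlations decay like $|\ibf|^{2-N}$. It also holds for every Gibbs measure of the nearest-neighbour model $f(y|u)\propto\exp(\lambda y\sum_lu_l)$ on $\cS=[-1,1]$. For $N\geq2$ and large $\lambda$, this model has several phases \cite{BS}, and their mixtures are not ergodic. The mixing conditions of \cite{DT,EM,HLY,OA} exclude both examples.

Theorem \ref{markov} also gives the accuracy of predictive intervals. Suppose that no $Z_\ibf$, $\ibf\in\In$, involves $\xi_{\ibf_0}$, and let $p_1<p_2$. Given all the other values of the field, $\xi_{\ibf_0}$ lies between the predictors of orders $p_1$ and $p_2$ with probability
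\[
\Pi_n=F(\mu_{p_2,n}(X_{\ibf_0})|X_{\ibf_0})-F(\mu_{p_1,n}(X_{\ibf_0})|X_{\ibf_0}).
\]
Part iii) and the mean value theorem give, with $\tau=p_2-p_1$,
\[
s_n^{-1}(\Pi_n-\tau)\law\mathcal{N}\big(0,\tau(1-\tau)\big).
\]
Here $s_n$ is computed from the data, so no density or long-run variance has to be estimated.

\section{Two counterexamples}
Throughout this section (H2) holds and $D=0$. The $X_\ibf$ are i.i.d. uniform on $[0,1]^d$, and $x$ is an interior point. The field $(Y_\ibf)$ is independent of $(X_\ibf)$ and has uniform marginals on $[0,1]$. We take $\cP=[1/4,3/4]$ and $\cT=[1/8,7/8]$. If $h\to0$ and $k\to\infty$, then (H1)--(H4) hold, $\bar\mu_{p,n}=\mu_p=p$ for large $n$, and $\sqrt k\,s_n$ tends in probability to a positive constant.

The first example is a Boolean model with heavy-tailed grains.

\begin{prop}\label{ce1}
Let $0<\beta<N$ and $\In=\{1,\ldots,n\}^N$. There is a strictly stationary field $Y_\ibf=\varepsilon_\ibf$ satisfying \eqref{err} such that, for all bandwidths with $h\to0$ and $k\to\infty$,
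\[
U_n(1/2)\law\mathcal{N}(0,1/4)\quad\Longleftrightarrow\quad\sqrt k\,\hn^{-\beta/(N+\beta)}\to0 .
\]
\end{prop}

Hence the exponent in Corollary \ref{exo} is optimal. Choosing $h$ so that $\sqrt k\,\hn^{-\beta/(N+\beta)}$ has a small positive limit, we see that Theorem \ref{main} i) is false under $\limsup\Delta_n\leq\eta$, for every $\eta>0$.

The second example is a triangular array. It uses the conjugate Dirichlet kernel, much as the Hilbert matrix is used to show that the Rademacher--Menshov inequality is sharp.

\begin{prop}\label{ce2}
Let $\eta>0$ and $h=\hn^{-1/(d+4)}$. There is an array $(Y_\ibf)_{\ibf\in\In}$ with $\Delta_n\log k\leq\eta$ for large $n$, for which $U_n$ does not converge in law to $\BB$ in $\ell^\infty(\cP)$.
\end{prop}

In this example the finite-dimensional distributions do converge, by Theorem \ref{main} i). The logarithm that separates the two parts of that theorem is therefore necessary.

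\section{Appendix}
Constants $C$ may change from line to line and do not depend on $n$. We take $n$ large, so that $k\geq1$. Put
\[
\psi_y(u,z)=K\Big(\frac{x-u}h\Big)\Big\{G\Big(\frac{y-z}h\Big)-F_h(y|u)\Big\},\qquad
M(y)=\sum_\ibf\psi_y(Z_\ibf),\qquad
\nu_n(y)=\frac{M(y)}{(\sum_\ibf K_\ibf^2)^{1/2}} .
\]
Then $\psi_y/\|K\|_\infty\in\Psi$ and $F_n-\bar F_n=M/\sum_\ibf K_\ibf=s_n\nu_n$. For $I=[a,b]$ we write $M(I)=M(b)-M(a)$.

We record three consequences of (H1)--(H3). First, $\sum J_\ibf=O_P(k)$ and $(\sum K_\ibf)^2\leq\sum J_\ibf\sum K_\ibf^2$. Hence $\sum K_\ibf/k$, $\sum K_\ibf^2/k$ and $\sqrt k\,s_n$ are bounded, and bounded away from zero, in probability. Second, on $\{\sum K_\ibf>0\}$ and with deterministic bounds,
\begin{equation}\label{det}
\sup_{y\in\cT}\Big\{|\bar F_n(y|x)-F(y|x)|+|\partial_y\bar F_n(y|x)-f(y|x)|\Big\}\to0,\qquad
\sup_{p\in\cP}|\bar\mu_{p,n}-\mu_p|\to0 .
\end{equation}
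Third, $M$ is the difference of two nondecreasing functions, and the second has derivative at most $C\sum J_\ibf$ on $\cT$. Thus
\begin{equation}\label{bracket}
|M(y)-M(a)|\leq|M([a,b])|+C(b-a)\sum_\ibf J_\ibf\qquad\mbox{for }y\in[a,b]\subset\cT.
\end{equation}

Let $\Psi_m$ be the set of vectors $\psi=(\psi_1,\ldots,\psi_m)$ of elements of $\Psi$ such that $\sum_l|\psi_l(u,z)|\leq J(u)$. Let $A_\ibf=\{\jbf\in\In:|\jbf-\ibf|>D\}$, and write $\|\cdot\|_q$ for the $\ell^q$ norm on $\mathbb{R}^m$.

\begin{lem}\label{l1}
For each $A\subset\In$, let $H_A$ be a random vector of $\mathbb{R}^m$ that is a measurable function of $(Z_\jbf)_{\jbf\in A}$. Suppose that $\|H_A\|_2\leq L_1$ and $\|H_{A\cup\{\jbf\}}-H_A\|_2\leq L_2J_\jbf$ for all $A$ and $\jbf$. Then, for $\psi\in\Psi_m$,
\[
\sum_\ibf\big|\E\langle H_{A_\ibf},\psi(Z_\ibf)\rangle\big|\leq2L_1\sqrt k\,\Delta_n+2L_2k\Delta_n^2 .
\]
\end{lem}

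\pf{Lemma \ref{l1}}
By Khintchine's inequality, $\|v\|_2$ is at most twice the average of $|\sum_le_lv_l|$ over $e\in\{-1,1\}^m$. Each function $\sum_le_l\psi_l$ belongs to $\Psi$. Therefore
\[
\E\big\|\E(\psi(Z_\ibf)|\cF_{\ibf,r})\big\|_2\leq2\theta_\ibf(r),\qquad
\E\Big[J_\jbf\big\|\E(\psi(Z_\ibf)|\cF_{\ibf,|\ibf-\jbf|})\big\|_2\Big]\leq2\gamma_{\ibf\jbf}.
\]
Let $r$ attain the minimum in \eqref{delta}. Start from $A=\{\jbf\in\In:|\jbf-\ibf|\geq r\}$, for which $H_A$ is $\cF_{\ibf,r}$-measurable. Add the other sites of $A_\ibf$ one at a time, in order of nonincreasing distance from $\ibf$. The increment of $H$ caused by $\jbf$ is $\cF_{\ibf,|\ibf-\jbf|}$-measurable and has norm at most $L_2J_\jbf$. Conditioning each term gives
\[
\big|\E\langle H_{A_\ibf},\psi(Z_\ibf)\rangle\big|\leq2L_1\theta_\ibf(r)+2L_2\sum_{\jbf:\,D<|\ibf-\jbf|<r}\gamma_{\ibf\jbf}.
\]
It remains to sum over $\ibf$.\fin

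\begin{lem}\label{l2}
Let $\psi\in\Psi_m$, $S=\sum_\ibf\psi(Z_\ibf)$ and $Q=\big(\sum_\ibf\psi_l(Z_\ibf)^2\big)_{l\leq m}$. With $C$ depending only on $D$ and $N$,
\begin{align}
\E\|S\|_2&\leq C\sqrt k\,(1+\Delta_n),\label{two}\\
\E\|S\|_4&\leq C\big\{\sqrt k\,\Delta_n+k^{1/4}+(\E\|Q\|_2)^{1/2}\big\}.\label{four}
\end{align}
\end{lem}

\pf{Lemma \ref{l2}}
For $q\in\{2,4\}$ and $\lambda>0$, the function $\Phi(v)=(\lambda^q+\sum_lv_l^q)^{1/q}$ is convex, with gradient $(v_l^{q-1}/\Phi(v)^{q-1})_l$. Differentiating again and dropping a negative rank-one term, we get
\begin{equation}\label{hess}
\|\nabla\Phi\|_2\leq1,\qquad
0\leq\nabla^2\Phi(v)\leq(q-1)\Phi(v)^{1-q}\,\mathrm{diag}(v_l^{q-2})\leq\frac3\lambda\,\mathrm{Id}.
\end{equation}
Let $\ell=(2D+1)^N$ and $\sigma_\ibf=\sum_{\jbf:|\jbf-\ibf|\leq D}\psi(Z_\jbf)$, so that $\|\sigma_\ibf\|_2\leq\ell$. Set
\[
\mathcal{R}=\sum_\ibf\langle\nabla\Phi(S)-\nabla\Phi(S-\sigma_\ibf),\psi(Z_\ibf)\rangle .
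\]
By convexity, $\|S\|_q\leq\Phi(S)\leq\lambda+\langle\nabla\Phi(S),S\rangle$. Apply Lemma \ref{l1} to $H_A=\nabla\Phi(\sum_{\jbf\in A}\psi(Z_\jbf))$, with $L_1=1$ and $L_2=3/\lambda$. This gives
\begin{equation}\label{basic}
\E\|S\|_q\leq\lambda+\E\mathcal{R}+2\sqrt k\,\Delta_n+6k\Delta_n^2/\lambda .
\end{equation}
By \eqref{hess}, $\E\mathcal{R}\leq3\ell k/\lambda$. The choice $q=2$, $\lambda=\sqrt k(1+\Delta_n)$ proves \eqref{two}.

Now let $q=4$ and $\lambda\geq2\ell$. On the segment from $S-\sigma_\ibf$ to $S$ we have $\Phi(v)\geq\Phi(S)/2$ and $v_l^2\leq2S_l^2+2\ell^2$. The average $\mathsf{A}_\ibf$ of the Hessian over this segment therefore satisfies
\[
0\leq\mathsf{A}_\ibf\leq\mathsf{A}:=48\,\Phi(S)^{-3}\mathrm{diag}(S_l^2+\ell^2).
\]
Hence $2\langle\mathsf{A}_\ibf v,v'\rangle\leq\langle\mathsf{A}v,v\rangle+\langle\mathsf{A}v',v'\rangle$ for all $v,v'$. Since $\mathcal{R}=\sum_{|\ibf-\jbf|\leq D}\langle\mathsf{A}_\ibf\psi(Z_\jbf),\psi(Z_\ibf)\rangle$, we obtain
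\[
\mathcal{R}\leq\ell\sum_\ibf\langle\mathsf{A}\psi(Z_\ibf),\psi(Z_\ibf)\rangle
\leq\frac C{\Phi(S)^3}\Big(\sum_lS_l^2Q_l+\sum_\ibf J_\ibf\Big)
\leq C\Big(\frac{\|Q\|_2}\lambda+\frac{\sum_\ibf J_\ibf}{\lambda^3}\Big).
\]
The last step uses $\sum_lS_l^2Q_l\leq\Phi(S)^2\|Q\|_2$. Taking $\lambda=2\ell k^{1/4}+\sqrt k\,\Delta_n+(\E\|Q\|_2)^{1/2}$ in \eqref{basic} proves \eqref{four}.\fin

\begin{lem}\label{l3}
Suppose that (H1)--(H3) hold and $\Delta_n\leq1$. Let $I_1,\ldots,I_m$ be subintervals of $\cT$ with disjoint interiors and lengths at most $\delta$. Then, with $C$ independent of $m$ and $\delta$,
\[
\E\max_l|M(I_l)|\leq C\sqrt k\,\big(\delta^{1/4}+k^{-1/4}+\Delta_n\big).
\]
\end{lem}

\pf{Lemma \ref{l3}}
For $I_l=[a_l,b_l]$, put $\chi_l=(\psi_{b_l}-\psi_{a_l})/(2\|K\|_\infty)$. The increments of $G((\cdot-z)/h)$ over the $I_l$ are nonnegative, with sum at most $1$. So are those of $F_h(\cdot|u)$. Thus $\chi\in\Psi_m$, and
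\[
v_l(u):=\int\chi_l(u,z)^2F(dz|u)\leq J(u)\{F_h(b_l|u)-F_h(a_l|u)\}.
\]
It follows that $\sum_lv_l\leq J$ and $\max_lv_l\leq C\delta J$, so that $\|v(u)\|_2\leq C\sqrt\delta\,J(u)$. Moreover $\frac12(\chi_l^2-v_l)_{l\leq m}\in\Psi_m$. By \eqref{two}, the vector $Q$ associated with $\chi$ satisfies
\[
\E\|Q\|_2\leq Ck\sqrt\delta+C\sqrt k .
\]
Now apply \eqref{four} to $\chi$.\fin

\begin{lem}\label{l4}
Suppose that $k\to\infty$ and $\Delta_n\to0$. Let $\psi\in\Psi$, possibly depending on $n$, and put
\[
W=\frac1{\sqrt k}\sum_\ibf\psi(Z_\ibf),\qquad
\Gamma=\frac1k\sum_{|\ibf-\jbf|\leq D}\psi(Z_\ibf)\psi(Z_\jbf).
\]
If $\Gamma$ is bounded away from zero in probability, then $W/\sqrt\Gamma\law\mathcal{N}(0,1)$.
\end{lem}

\pf{Lemma \ref{l4}}
Define $W_A$ and $\Gamma_A$ by restricting all indices to $A$, keeping the same $k$. Let $\varphi$ be smooth with compact support in $\mathbb{R}^2$, and put $H_A=\varphi(W_A,\Gamma_A)$. Adding a site $\jbf$ changes $W_A$ by at most $J_\jbf/\sqrt k$ and $\Gamma_A$ by at most $CJ_\jbf/k$. So Lemma \ref{l1} applies with $L_1=C$ and $L_2=C/\sqrt k$. Also, by Taylor's formula,
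\[
\varphi(W,\Gamma)=H_{A_\ibf}+\partial_1\varphi(W,\Gamma)\,\frac1{\sqrt k}\sum_{\jbf:|\jbf-\ibf|\leq D}\psi(Z_\jbf)+O(1/k),
\]
with a uniform deterministic bound on the remainder. Multiply by $\psi(Z_\ibf)/\sqrt k$, sum over $\ibf$ and take expectations:
\begin{equation}\label{stein}
\big|\E[W\varphi(W,\Gamma)-\Gamma\,\partial_1\varphi(W,\Gamma)]\big|\leq C(\Delta_n+\Delta_n^2+k^{-1/2})\to0 .
\end{equation}
The pair $(W,\Gamma)$ is tight, by \eqref{two} and because $|\Gamma|\leq C\sum J_\ibf/k$. Let $(W_*,\Gamma_*)$ be a limit in law along a subsequence. Then $\Gamma_*>0$ a.s., and the expectation in \eqref{stein} vanishes for $(W_*,\Gamma_*)$.

Take $\varphi(t,v)=v^{-1/2}\rho(v)\tau(t/\sqrt v)$, with $\rho\in C_c^\infty(]0,\infty[)$ and $\tau\in C_c^\infty(\mathbb{R})$, and let $\rho$ increase to $1$. For $\zeta=W_*/\sqrt{\Gamma_*}$ we get $\E[\zeta\tau(\zeta)-\tau'(\zeta)]=0$ for every such $\tau$. This is Stein's characterization of the standard normal law. The limit of $W/\sqrt\Gamma$ is thus the same along all subsequences.\fin

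\begin{lem}\label{l5}
Suppose that (H1)--(H3) hold. Under the condition of Theorem \ref{main} i), for each $p\in\cP$ we have $\mu_{p,n}\to\mu_p$ in probability and
\begin{equation}\label{lin}
f(\mu_p|x)(\mu_{p,n}-\bar\mu_{p,n})\sum_\ibf K_\ibf=-M(\mu_p)+o_P(\sqrt k).
\end{equation}
Under the condition of Theorem \ref{main} ii), both statements hold uniformly on $\cP$, and $M/\sqrt k$ is asymptotically equicontinuous on $\cT$.
\end{lem}

\pf{Lemma \ref{l5}}
By continuity, $F_n(\mu_{p,n}|x)=p=\bar F_n(\bar\mu_{p,n}|x)$. Therefore
\begin{equation}\label{exact}
\big\{\bar F_n(\mu_{p,n}|x)-\bar F_n(\bar\mu_{p,n}|x)\big\}\sum_\ibf K_\ibf=-M(\mu_{p,n}).
\end{equation}
By \eqref{two}, $M(y)=O_P(\sqrt k)$ for each fixed $y$.

\emph{Case i).} Fix $a>0$ and cut $[\mu_p-a/\sqrt k,\mu_p+a/\sqrt k]$ into $2m$ equal intervals $I_l$. By \eqref{bracket} and Lemma \ref{l3},
\[
\frac1{\sqrt k}\,\E\sup_{|y-\mu_p|\leq a/\sqrt k}|M(y)-M(\mu_p)|
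\leq\frac{m+1}{\sqrt k}\,\E\max_l|M(I_l)|+\frac{Ca}m=o(1)+\frac{Ca}m .
\]
Since $m$ is arbitrary, the supremum is $o_P(\sqrt k)$. By \eqref{det}, $\partial_y\bar F_n\geq c_1>0$ on $\cT$. On the event $\{|\bar\mu_{p,n}-\mu_p|\leq a/(2\sqrt k)\}$ we thus have
\[
\pm\big\{F_n(\mu_p\pm a/\sqrt k\,|x)-p\big\}\geq\frac{c_1a}{2\sqrt k}-\frac{|M(\mu_p)|+o_P(\sqrt k)}{\sum_\ibf K_\ibf}.
\]
When $a$ and then $n$ are large, this event occurs and the right side is positive with probability as close to $1$ as we wish. Hence $\mu_{p,n}-\mu_p=O_P(k^{-1/2})$, and so $M(\mu_{p,n})=M(\mu_p)+o_P(\sqrt k)$. Now \eqref{lin} follows from \eqref{exact}, \eqref{det} and the mean value theorem.

\emph{Case ii).} Cut $\cT$ into $2^l$ equal intervals, and let $M_l$ be the maximum of $|M(I)|$ over them. Let $L=\lceil\log_2k\rceil$ and fix $l_0$. Approximate each point by its left grid points at the levels $l_0,\ldots,L$, and use \eqref{bracket} at level $L$. With $|\cT|$ the length of $\cT$, this gives
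\[
\sup_{|y-y'|\leq2^{-l_0}|\cT|}|M(y)-M(y')|\leq4\sum_{l=l_0}^LM_l+C2^{-L}\sum_\ibf J_\ibf .
\]
By Lemma \ref{l3}, the expectation of the right side is at most
\[
C\sqrt k\,\big\{2^{-l_0/4}+(k^{-1/4}+\Delta_n)\log k\big\}.
\]
This proves asymptotic equicontinuity, and also $\sup_\cT|M|=O_P(\sqrt k)$. Together with \eqref{det}, it gives $\sup_\cT|F_n(\cdot|x)-F(\cdot|x)|\to0$ in probability. By (H1), $\sup_\cP|\mu_{p,n}-\mu_p|\to0$ in probability. Hence $\sup_\cP|M(\mu_{p,n})-M(\mu_p)|=o_P(\sqrt k)$, and we conclude from \eqref{exact} as before.\fin

\pf{Theorem \ref{main}}
Take distinct $y_1,\ldots,y_m\in\cT$ and real numbers $a_1,\ldots,a_m$, not all zero. Put $\psi=\sum_la_l\psi_{y_l}$, which is a fixed multiple of an element of $\Psi$. By (H1), the numbers $F(y_l|x)$ are distinct and lie in $]0,1[$, so
\[
\sigma^2:=\mathrm{Var}\Big(\sum_la_l\BB(F(y_l|x))\Big)>0 .
\]
We have $G((y-z)/h)=\ind\{z\leq y\}$ unless $|z-y|\leq Ch$. Hence (H1) gives
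\[
\E(\psi(Z_\ibf)^2|X_\ibf)=K_\ibf^2(\sigma^2+o(1)),
\]
with a uniform deterministic bound on the $o(1)$. By \eqref{two},
\[
\sum_\ibf\big\{\psi(Z_\ibf)^2-\E(\psi(Z_\ibf)^2|X_\ibf)\big\}=O_P(\sqrt k).
\]
By (H4), the terms of $\Gamma$ with $\ibf\neq\jbf$ add up to $o_P(1)$. Thus $\Gamma=\sigma^2\sum K_\ibf^2/k+o_P(1)$, and Lemma \ref{l4} gives $\sum_la_l\nu_n(y_l)\law\mathcal{N}(0,\sigma^2)$.

The finite-dimensional distributions of $\nu_n$ therefore converge to those of $\BB(F(\cdot|x))$. In case ii), $\nu_n$ is also asymptotically equicontinuous by Lemma \ref{l5}, so it converges in $\ell^\infty(\cT)$ (see \cite[Section 1.5]{VW}). By \eqref{lin}, $U_n(p)=-\nu_n(\mu_p)+o_P(1)$, uniformly in case ii). Since $F(\mu_p|x)=p$ and $-\BB$ has the law of $\BB$, the theorem follows.\fin

\pf{Theorem \ref{stud}}
Take $\psi=\psi_{\mu_p}$ and a small $\delta>0$. For large $n$, on the event $\{|\mu_{p,n}-\mu_p|\leq\delta\}$,
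\[
\big|K_\ibf(\ind\{Y_\ibf\leq\mu_{p,n}\}-p)-\psi(Z_\ibf)\big|\leq CJ_\ibf\big(\ind\{|Y_\ibf-\mu_p|\leq\delta\}+\delta\big).
\]
On that event, $|\widehat V_n(p)-k\Gamma|$ is at most $C$ times the sum of the right sides. This sum has expectation at most $C\delta k$. As $\delta$ is arbitrary, $\widehat V_n(p)/k-\Gamma\to0$ in probability. We conclude by Lemma \ref{l4} and \eqref{lin}, neither of which uses (H4).\fin

\pf{Proposition \ref{bias}}
Expand $F_h(y|u)-F(y|u)$ in $y$, using the symmetry of $w$, and expand $F(y|u)-F(y|x)$ in $u$. By (H5), uniformly on $\cT$,
\[
\bar F_n(y|x)=F(y|x)+b_n(y)+o(h^2).
\]
At $y=\bar\mu_{p,n}$ this reads $F(\bar\mu_{p,n}|x)-F(\mu_p|x)=-b_n(\bar\mu_{p,n})+o(k^{-1/2})$. By (H3) and (H6), $\sqrt k\,b_n$ is a linear combination of finitely many fixed continuous functions, with coefficients $O_P(1)$. The result follows from \eqref{det} and the mean value theorem.\fin

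\pf{Corollary \ref{mix}}
We use the classical inequality $|\mathrm{Cov}(\zeta,\zeta')|\leq4\|\zeta\|_\infty\|\zeta'\|_\infty\,\alpha(\sigma(\zeta),\sigma(\zeta'))$; see \cite{Rio}. Taking for $\zeta'$ the sign of $\E(\zeta|\mathcal{A})$, we get
\begin{equation}\label{ibr}
\E|\E(\zeta|\mathcal{A})|\leq4\|\zeta\|_\infty\,\alpha(\sigma(\zeta),\mathcal{A})\qquad\mbox{if }\E\zeta=0.
\end{equation}
Also $\gamma_{\ibf\jbf}\leq\E(J_\ibf J_\jbf)$. Hence $\gamma_{\ibf\jbf}\leq C\min(h^{2d},\hn^\kappa|\ibf-\jbf|^{-\beta})$ for $|\ibf-\jbf|>D$. Here $k\asymp\hn h^d$. Take $r$ larger than the diameter of $\In$, and split the sum at the distance $(\hn^\kappa h^{-2d})^{1/\beta}$:
\begin{equation}\label{dmix}
\Delta_n^2\leq\frac C{h^d}\sum_{\jbf\in\mathbb{Z}^N\setminus\{0\}}\min(h^{2d},\hn^\kappa|\jbf|^{-\beta})
\leq C\big(\hn^\kappa h^{d(\beta/N-2)}\big)^{N/\beta}.
\end{equation}
Since $\hn\leq Ch^{-d-4}$, \eqref{mixing} bounds the right side by a positive power of $h$. As $\log k=O(\log(1/h))$, we get $\Delta_n\log k\to0$.

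Let $\phi$ be bounded and vanish outside $\mathcal{B}$, and put $\phi_\ibf=\phi((X_\ibf-x)/h)$. For $|\ibf-\jbf|>D$, $|\mathrm{Cov}(\phi_\ibf,\phi_\jbf)|$ obeys the same bound as $\gamma_{\ibf\jbf}$. The other covariances are $O(h^d)$. By \eqref{dmix}, $\mathrm{Var}(\sum\phi_\ibf)=O(k)$, so
\[
\sum_\ibf\phi_\ibf=\hn h^d\int\phi(t)g(x+ht)dt+O_P(\sqrt k).
\]
Apply this to $\phi(t)=K(t)$, $K(t)^2$, $t_lK(t)$ and $t_lt_mK(t)$, recalling that $\int t_lK(t)dt=0$. We obtain (H3), (H6) and, in probability,
\[
\hn h^ds_n^2\to\frac{\int K^2}{g(x)},\qquad
\sup_{y\in\cT}\big|\sqrt{\hn h^d}\,b_n(y)-\sqrt c\,B(x,y)\big|\to0 .
\]
When $c=0$, it is enough that $\int t_lK(t)g(x+ht)dt=O(h)$, which holds for Lipschitz $g$. Theorem \ref{main} ii) and Proposition \ref{bias} now give the corollary.

Finally, the condition of \cite{EM} implies that for every $\eta>0$ there is an $r_0$ with $\alpha(\sigma(Z_\ibf),\cF_{\ibf,r})\leq\eta r^{-2N}$ for all $r\geq r_0$. The computation in \eqref{dmix} then gives $\Delta_n^2\leq C(r_0^Nh^d+\sqrt\eta)$, so that $\Delta_n\to0$.\fin

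\pf{Corollary \ref{exo}}
By Jensen's inequality, $\theta_\ibf(r)$ and $\gamma_{\ibf\jbf}$ can only increase if $\cF_{\ibf,r}$ is replaced by the $\sigma$-field generated by all the covariates and by $(\varepsilon_\jbf)_{|\jbf-\ibf|\geq r}$. For fixed covariates, $\psi(X_\ibf,T(X_\ibf,\varepsilon_\ibf))$ is a centred function of $\varepsilon_\ibf$, bounded by $J_\ibf$. So \eqref{ibr} and \eqref{err} give
\[
\theta_\ibf(r)\leq Cr^{-\beta}\E J_\ibf,\qquad\gamma_{\ibf\jbf}\leq C|\ibf-\jbf|^{-\beta}\E(J_\ibf J_\jbf).
\]
Thus $\Delta_n\leq C\sqrt k\,\{r^{-\beta}+(r^{N-\beta}/\hn)^{1/2}\}$ for every $r\geq1$. Choose $r=\lceil\hn^{1/(N+\beta)}\rceil$.\fin

For $A\subset\mathbb{Z}^N$, write $\xi_A=(\xi_\jbf)_{\jbf\in A}$.

\begin{lem}\label{l6}
Under (M), for every finite $A$, the law of $\xi_A$ given $\xi_{A^c}$ has a positive density $\pi_A$ on $\cS^A$ with the following properties.
\begin{description}
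\item[a)] It is bounded and Lipschitz, with constants depending only on $f$ and on the cardinality $|A|$.
\item[b)] It depends on $\xi_{A^c}$ only through the sites of $A+\cV$.
\item[c)] If $c_a$ is the minimum of $f$ on $(\cS\cap[-a,a])^{d+1}$, then for $z\in(\cS\cap[-a,a])^A$,
\[
\pi_A(z)\geq c_a^{|A|}\,\PP\big(|\xi_\jbf|\leq a\mbox{ for all }\jbf\in A\cup(A+\cV)\ \big|\ \xi_{A^c}\big).
\]
\end{description}
\end{lem}

\pf{Lemma \ref{l6}}
Write $A=\{\jbf_1,\ldots,\jbf_m\}$. Fix $\xi_{A^c}$ and let $\pi$ be the conditional law of $\xi_A$. Let $f_l(z)$ be the value of $f(\xi_{\jbf_l}|X_{\jbf_l})$ when $\xi_A=z$. For almost every $\xi_{A^c}$, $f_l$ is the conditional density under $\pi$ of $z_l$ given the other coordinates. Resampling the coordinates $1,\ldots,m$ in turn therefore preserves $\pi$. So $\pi$ has the density
\[
\pi_A(z)=\int\prod_{l=1}^mf_l(z_1,\ldots,z_l,z'_{l+1},\ldots,z'_m)\,\pi(dz').
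\]
This gives positivity, a) and c). By continuity, $\pi_A(z)/\pi_A(z')=f_l(z)/f_l(z')$ whenever $z$ and $z'$ differ only in coordinate $l$. These ratios determine $\pi_A$, as observed by Brook \cite{Brook}, and b) follows.\fin

\pf{Theorem \ref{markov}}
Hypotheses (H1) and (H5) hold for a suitable $\cT$ in the interior of $\cS$. Take $D=\max_{\jbf\in\cV}|\jbf|$. Then $\cF_{\ibf,D+1}\subset\sigma(\xi_\jbf,\jbf\neq\ibf)$, so (M) gives $\theta_\ibf(D+1)=0$. Hence $\Delta_n=0$.

Let $\phi$ and $\phi_\ibf$ be as in the proof of Corollary \ref{mix}, and put
\[
\tilde\phi_\ibf=\E\big(\phi_\ibf\,\big|\,\xi_{(\ibf+\cV)^c}\big)=h^d\int\phi(t)\,\pi_{\ibf+\cV}(x+ht)dt .
\]
By Lemma \ref{l6} b), $\phi_\jbf-\tilde\phi_\jbf$ depends only on the sites within distance $2D$ of $\jbf$. If $|\ibf-\jbf|>3D$, it is thus a function of $\xi_{(\ibf+\cV)^c}$, and is orthogonal to $\phi_\ibf-\tilde\phi_\ibf$. Since $\E\phi_\ibf^2\leq Ch^d$,
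\begin{equation}\label{design}
\sum_\ibf(\phi_\ibf-\tilde\phi_\ibf)=O_P\big((\hn h^d)^{1/2}\big).
\end{equation}

Let $\Omega_\ibf$ be the event that $|\xi_\jbf|\leq a$ whenever $|\jbf-\ibf|\leq2D$. By tightness, $\eta(a)=\sup_\ibf\PP(\Omega_\ibf^c)$ tends to $0$ as $a\to\infty$. For large $a$, Lemma \ref{l6} c) gives
\[
\tilde K_\ibf\geq c_a^dh^d\,\PP(\Omega_\ibf|\xi_{(\ibf+\cV)^c}).
\]
Taking expectations, and using a) for the upper bound, we get $k\asymp\hn h^d$. By Markov's inequality, $\sum\tilde K_\ibf\geq c_a^d\hn h^d/2$ with probability at least $1-2\eta(a)$. With \eqref{design}, this proves (H3).

For $\ibf\neq\jbf$, the set $(\ibf+\cV)\cup(\jbf+\cV)$ has at least $d+1$ sites. By a), $\E(J_\ibf J_\jbf)\leq Ch^{d+1}$, which proves (H4). Part i) now follows from Theorem \ref{main} ii).

For $\phi(t)=t_lK(t)$, the symmetry of $K$ and a) give $|\tilde\phi_\ibf|\leq Ch^{d+1}$. By \eqref{design},
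\[
\sum_\ibf K_\ibf(X_\ibf-x)=O_P(kh^2+h\sqrt k).
\]
If $\hn h^{d+4}\to0$, then (H6) holds and $\sqrt k\sup_\cT|b_n|\to0$ in probability. Proposition \ref{bias} gives ii).

For iii), let $A=\ibf_0+\cV$ and let $\PP^x$ be the conditional law given $X_{\ibf_0}=x$. Almost every value $x$ is interior to $\cS^d$. By Bayes' formula, the law of $\xi_{A^c}$ under $\PP^x$ has density $\pi_A(x)/\E\pi_A(x)$ with respect to its law under $\PP$. This density is bounded, so tightness is preserved. It depends only on the sites within distance $2D$ of $\ibf_0$, so the one-site conditional laws at all other sites are unchanged.

The proof of ii) uses these laws only at sites within distance $D$ of $\In$. It therefore applies under $\PP^x$ to the estimators $F'_n$, $\mu'_{p,n}$ and $s'_n$ built from $\{\ibf\in\In:|\ibf-\ibf_0|>3D\}$. A bounded number of sites has been removed. Hence $s_n/s'_n\to1$ in probability, $\epsilon_n=\sup_y|F_n-F'_n|=O_P(1/(\hn h^d))$, and
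\[
\mu'_{p-\epsilon_n,n}\leq\mu_{p,n}\leq\mu'_{p+\epsilon_n,n}.
\]
Apply ii) to $\mu'_{p,n}$ on a slightly larger interval of levels. Since $p\mapsto\mu_p$ is locally Lipschitz and $\BB$ is continuous, ii) holds for $\mu_{p,n}$ under $\PP^x$. Finally, integrate over $x$. Dominated convergence gives the finite-dimensional limits, and Fatou's lemma gives asymptotic equicontinuity.\fin

\pf{Proposition \ref{ce1}}
Let $(\rho_\jbf)$ and $(V_\jbf)$ be two independent i.i.d. fields on $\mathbb{Z}^N$, with $\PP(\rho_\jbf\geq t)=(1+t)^{-N-\beta}$ and $V_\jbf$ uniform on $[0,1]$. Call $\{\ibf:|\ibf-\jbf|\leq\rho_\jbf\}$ the grain of centre $\jbf$. Each site $\ibf$ lies in at least one grain and, almost surely, in finitely many. Let $\jbf(\ibf)$ be the centre of the one with the largest radius, and set $\varepsilon_\ibf=V_{\jbf(\ibf)}$.

This field is stationary. Given the radii, $\varepsilon_\ibf$ is uniform, and it is independent of $(\varepsilon_\jbf)_{|\jbf-\ibf|\geq r}$ if $\rho_{\jbf(\ibf)}<r/2$. The coefficient in \eqref{err} is thus at most
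\[
\PP(\rho_{\jbf(\ibf)}\geq r/2)\leq\sum_{\jbf\in\mathbb{Z}^N}\big(1+\max(|\jbf|,r/2)\big)^{-N-\beta}\leq Cr^{-\beta}.
\]
Sufficiency of the bandwidth condition follows from Corollary \ref{exo} and Theorem \ref{main} i).

For necessity, suppose that $\sqrt k\,\hn^{-\beta/(N+\beta)}\geq\eta>0$ along a subsequence. Fix a large $a$ and let $t_n=a\hn^{1/(N+\beta)}$, which is $o(n)$. The expected number of grains of radius at least $t_n$ that meet $\In$ is at most
\[
\E\big[(n+2\rho_0)^N\ind\{\rho_0\geq t_n\}\big]\leq Ca^{-N-\beta}+o(1)\leq1/2 .
\]
Let $\mathcal{E}_n$ be the event that there is exactly one such grain and that its centre is in $\In$. By independence of the radii, for large $n$,
\[
\PP(\mathcal{E}_n)\geq\tfrac12\hn(1+t_n)^{-N-\beta}\geq\tfrac14a^{-N-\beta}.
\]
On $\mathcal{E}_n$, this grain contains at least $t_n^N$ sites of $\In$, and they all carry the same value $V$. Let $\omega$ be their share of the total weight $\sum K_\ibf$. We have $t_n^Nk/\hn\geq a^N\eta\sqrt k\to\infty$. By Chebyshev's inequality, with conditional probability tending to $1$,
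\[
\omega\geq t_n^N/(2\hn)\geq c_2a^Ns_n,
\]
where $c_2>0$ does not depend on $a$.

Now condition on the radii and the covariates, on $\mathcal{E}_n$. Then $F_n(\frac12|x)$ is the sum of $\omega G((\frac12-V)/h)$ and of a term independent of $V$. The first term takes each of the values $0$ and $\omega$ with probability $\frac12-O(h)$. Hence $|F_n(\frac12|x)-\frac12|\leq\omega/4$ has probability at most $\frac12+O(h)$.

On the other hand, $|\mu_{1/2,n}-\frac12|\leq\omega/32$ implies
\[
|F_n(\tfrac12|x)-\tfrac12|\leq F_n(\tfrac12+\tfrac\omega{32}|x)-F_n(\tfrac12-\tfrac\omega{32}|x).
\]
The right side has mean $\omega/16$, so it exceeds $\omega/4$ with probability at most $\frac14$. Thus $|\mu_{1/2,n}-\frac12|>\omega/32$ with conditional probability at least $\frac14-O(h)$. Along the subsequence we obtain, for all large $a$,
\[
\liminf_n\PP\big(|U_n(1/2)|\geq c_2a^N/32\big)\geq a^{-N-\beta}/16 .
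\]
This is incompatible with a normal limit.\fin

\pf{Proposition \ref{ce2}}
Here $k\asymp h^{-4}$. Put $L=\lfloor h^{-1/2}\rfloor$ and $a=\eta/(\sqrt k\log k)$. Then $aL\to0$, $hL\to0$ and $\log L\sim\frac18\log k$. Let $\Theta$ be uniform on $[0,1]$. Given $\Theta$, let the $Y_\ibf$ be i.i.d. with density
\[
1+a\sum_{m=1}^L\sin(2\pi m(y-\Theta)),\qquad0\leq y\leq1,
\]
all these variables being independent of the covariates. Each $Y_\ibf$ is uniform. For $\psi\in\Psi$, orthogonality in $\Theta$ and Bessel's inequality give
\[
\E\Big|\sum_{m=1}^L\int_0^1\psi(u,y)\sin(2\pi m(y-\Theta))dy\Big|\leq J(u).
\]
The $Z_\ibf$ are independent given $\Theta$, so $\theta_\ibf(1)\leq\sup_\psi\E|\E(\psi(Z_\ibf)|\Theta)|\leq a\E J_\ibf$. Taking $r=1$ in \eqref{delta}, we get $\Delta_n\leq a\sqrt k=\eta/\log k$.

Let $\Lambda(t)=\sum_{m\leq L}m^{-1}\cos(2\pi mt)$ and fix $0<\delta\leq0.1$. For large $n$, $\Lambda(ht)\geq\frac12\log L$ on the support of $w$. By summation by parts, $|\Lambda|\leq C/\delta$ on $[\delta/2,2\delta]$. Condition on the covariates and on $\Theta\in[0.4,0.5]$. Then $\nu_n(\Theta+\delta)-\nu_n(\Theta)$ has variance at most $2\delta$, and its mean is
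\[
\frac a{2\pi s_n}\int\{\Lambda(ht)-\Lambda(\delta-ht)\}w(t)dt\geq\frac a{2\pi s_n}\Big(\frac12\log L-\frac C\delta\Big).
\]
With probability tending to $1$, this exceeds $2c_3$, for some $c_3>0$ independent of $\delta$. By Chebyshev's inequality,
\[
\liminf_n\PP\Big(\sup_{y,y'\in[0.4,0.6],\ |y-y'|\leq\delta}|\nu_n(y)-\nu_n(y')|\geq c_3\Big)\geq\frac1{10}\Big(1-\frac{2\delta}{c_3^2}\Big).
\]
So $\nu_n$ is not asymptotically equicontinuous on $[0.4,0.6]$.

Suppose that $U_n\law\BB$ in $\ell^\infty(\cP)$. Then $\sup_\cP|\mu_{p,n}-p|\to0$, and hence $\sup_{[0.4,0.6]}|F_n(y|x)-y|\to0$, in probability. For $p=F_n(y|x)$ and $p'>p$ we have $\mu_{p,n}\leq y<\mu_{p',n}$, and therefore
\[
U_n(p)\leq-\nu_n(y)\leq\lim_{p'\downarrow p}U_n(p').
\]
The asymptotic equicontinuity of $U_n$ would then pass to $\nu_n$ on $[0.4,0.6]$, a contradiction.\fin

\end{document}
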